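\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calA}{\mathcal A}\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}\newcommand{\calE}{\mathcal E}
\newcommand{\calL}{\mathcal L}\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}\newcommand{\calR}{\mathcal R}
\newcommand{\calU}{\mathcal U}\newcommand{\calV}{\mathcal V}
\newcommand{\calX}{\mathcal X}\newcommand{\calY}{\mathcal Y}
\newcommand{\Tr}{\operatorname{Tr}}\newcommand{\id}{\mathrm{id}}
\newcommand{\EE}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
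\newcommand{\braa}[1]{\langle\!\langle #1|}

\title{Sharp query and time bounds for detecting dissipation\\ in Lindbladian dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given black-box access to the evolution $e^{t\calL}$ of an unknown Lindbladian, we wish to decide whether its dissipator is zero or has normalized Frobenius norm at least $\epsilon$.
Earlier procedures do this in total evolution time $O(1/\epsilon)$ when the jump operators are local and $\|\calL\|_\diamond\le L$; the original one makes $O(L^2/\epsilon^2)$ queries.
We remove the strength bound and make the number of queries independent of $\epsilon$.
For $k$-local jump operators, an arbitrary Hamiltonian and failure probability $\delta$, a Bell-sampling procedure on $2n$ qubits uses $O(2^k\log(1/\delta))$ queries and time $O(2^{k/2}\log(1/\delta)/\epsilon)$.
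Both bounds are optimal in every parameter, and the infimum of the total evolution time is exactly $\sqrt{(2^k+3)/2}\,\ln(1/\delta-1)/\epsilon$.
For tolerant testing with thresholds $\epsilon_1<\epsilon_2$ of fixed ratio, the query complexity changes from $\Theta(L/\epsilon_2)$ to $\Theta(1)$ as $\epsilon_2/\epsilon_1$ crosses $\sqrt{(2^k+3)/2}$.
\end{abstract}

\tableofcontents

\section{Introduction}
In a well-built quantum device, coherent evolution is much faster than the noise that accompanies it.
If the noise is Markovian, the dynamics have a Lindblad generator \cite{Lin76,GKS76} with a large Hamiltonian part and a small dissipative part.
A useful test for dissipation should therefore stay cheap as the ratio between the two grows.

Cai \cite{Cai26} posed the detection of dissipation as a black-box decision problem.
For local jump operators of bounded degree, that work detects dissipation of strength $\epsilon$ in total evolution time $O(1/\epsilon)$.
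Bao, Cai and Shang \cite{BCS26} then removed the degree condition and found the optimal time for the tolerant version of the problem at constant locality.
Both results need a bound $L$ on the whole generator, Hamiltonian included, and both use queries so short that the Hamiltonian barely acts during any one of them.
In \cite{Cai26} this costs $O(L^2/\epsilon^2)$ queries.
We ask whether such a cost is necessary:
\begin{center}
\textit{Can weak dissipation be detected with a few queries, however strong the Hamiltonian is?}
\end{center}
We show that it can.
The purity of the Choi state of $e^{t\calL}$ initially falls at a rate set by the dissipator, and it keeps falling at nearly that rate for a time that does not depend on the Hamiltonian.
We turn this into a test, prove that the test is optimal, and determine how much tolerance can be added before the Hamiltonian starts to matter.

\subsection{Main results}
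Let $\calL=-i[H,\cdot]+\calD$ be a time-independent Lindblad generator on $n$ qubits, where $\calD$ has traceless jump operators, each acting on at most $k$ qubits.
A procedure may apply $\calE_t:=e^{t\calL}$ for times $t\ge0$ of its choice.
It should accept when $\calD=0$ and reject when $\|\calD\|_F\ge\epsilon$, failing with probability at most $\delta\le1/3$ in each case.
We count its worst-case number of queries $Q$, which must be finite, and its worst-case total evolution time $T$.
Throughout,
\[
c_k:=\sqrt{(2^k+3)/2}.
\]

\begin{theorem}[Informal version of Theorem \ref{thm:main}]\label{thm:informal}
With no assumption on $H$, on the degree of the jump operators, or on $\|\calL\|_\diamond$, dissipation can be detected with
\[
Q\le 20\cdot2^k\ln\frac1\delta
\qquad\text{and}\qquad
T\le\frac{5c_k}{\epsilon}\ln\frac1\delta .
\]
For large $n$, both bounds are optimal up to universal constants, even among adaptive procedures with quantum memory.
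For every $n\ge k$, the infimum of $T$ over all procedures equals
$\frac{c_k}{\epsilon}\ln\frac{1-\delta}{\delta}$.
\end{theorem}

At constant $\delta$, the comparison with earlier work is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
 & Assumptions & Queries & Total time\\ \hline
\cite{Cai26} & $k$-local, degree $\Delta$, $\|\calL\|_\diamond\le L$ & $(2\Delta)^{O(k)}L^2/\epsilon^2$ & $(2\Delta)^{O(k)}/\epsilon$\\
\cite{BCS26} & $k$-local, $\|\calL\|_\diamond\le L$ & not optimized & $O_k(1/\epsilon)$\\
Theorem \ref{thm:informal} & $k$-local & $\Theta(2^k)$ & $\Theta(2^{k/2}/\epsilon)$\\ \hline
\end{tabular}
\end{center}
The locality need not be constant, and $k=n$ covers all Lindbladians.
The lower bounds in the last row already hold when $H=0$ and there is a single jump operator.
The exponential dependence on $k$, which \cite{Cai26} asked about, is therefore unavoidable.

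Our algorithm is nonadaptive, uses a single query duration, and never rejects Hamiltonian dynamics.
Like that of \cite{Cai26}, it needs $n$ Bell pairs, Pauli gates and a Bell measurement.
Its one extra requirement is that both halves of the Bell pairs pass through the unknown evolution, which they may do one after the other.
Approaching the exact optimal time uses a collective measurement instead.

The same arguments settle the diamond-norm version of the problem, also raised in \cite{Cai26}.

\begin{corollary}\label{cor:diamond}
If the promise $\|\calD\|_F\ge\epsilon$ is replaced by $\|\calD\|_\diamond\ge\epsilon$, Theorem \ref{thm:informal} holds with $2^{k+1}$ in place of $c_k$.
\end{corollary}

A tolerant tester must accept when $\|\calD\|_F\le\epsilon_1$ and reject when $\|\calD\|_F\ge\epsilon_2$.
Here $c_k$ appears again, as a sharp threshold.

\begin{theorem}[Informal version of Theorem \ref{thm:tolerant}]\label{thm:informal-tol}
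Fix $k$ and the ratio $r=\epsilon_2/\epsilon_1>1$.
If $r>c_k$, then $O(1)$ queries suffice for every Hamiltonian.
If $r<c_k$, then a bound $\|\calL\|_\diamond\le L$ is necessary, and the query complexity is $\Theta(L/\epsilon_2)$ for large $n$ and $L/\epsilon_2$.
Both upper bounds are attained with the optimal total time $O(1/\epsilon_2)$.
\end{theorem}

The upper bound for $r<c_k$ uses an estimator of \cite{BCS26}, quoted as Lemma \ref{lem:bcs}.
All other proofs are self-contained.

\subsection{Technical overview}
\paragraph{Purity decay under an arbitrary Hamiltonian.}
Let $K=\sum_aL_a^\dagger L_a$, and let $\Gamma$ and $\mu^2$ be the normalized traces of $K$ and $K^2$.
Passing to the frame that rotates with $H$ destroys the locality of the jump operators, but it preserves $\Gamma$, $\mu$ and the purity of the Choi state.
A second-order expansion in this frame shows that the purity is $1-2\Gamma t+O(\mu^2t^2)$.
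Locality is needed only for the inequality $\mu^2\le2^k\Gamma^2$.
Since $\Gamma$ has no upper bound, our query time may lie far beyond the range of this expansion, and for non-unital noise the purity can rise again.
We control this regime through the largest Choi eigenvalue, which never increases.

\paragraph{Lower bounds.}
The hard dissipator has one jump operator, triggered by a hidden $k$-bit pattern.
We add a strong random diagonal Hamiltonian.
It destroys interference between computation paths that spend different amounts of time on some basis state.
The procedure is then limited like a classical one that inspects $Q$ bit strings for total time $T$ and waits for a jump.

\paragraph{Tolerant testing.}
The purity reveals $\Gamma$, and $\|\calD\|_F/\Gamma$ lies between $1$ and $c_k$.
This suffices when $r>c_k$.
For $r<c_k$ we use a Hamiltonian that rapidly cycles blocks of qubits.
Noise on one block, for which the ratio is $c_k$, then looks like the same noise spread over all blocks, for which the ratio is nearly $1$.
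For the matching upper bound, we prepare the jump state of \cite{BCS26} by antisymmetrizing two Choi states.
This cancels the purely Hamiltonian contribution exactly, so queries can have duration of order $1/L$.

\subsection{Related work}
\paragraph{Testing and learning Lindbladians.}
The closest works are \cite{Cai26,BCS26}.
The removal of the degree condition, the expression of $\|\calD\|_F$ through $\Gamma$ and the jump state, and the comparison $\Gamma\le\|\calD\|_F\le O_k(\Gamma)$ are due to \cite{BCS26}.
Salzmann, Lami, Plenio and Huelga \cite{SLPH26} study the discrimination of two known Lindbladians.
They show that amplitude damping can be told from trivial dynamics with vanishing error in finite time.
Our time lower bound shows that an unknown, unbounded Hamiltonian removes this effect.
For learning the full generator, see \cite{ACGRY26,LTW26,CY26}.

\paragraph{Purity and unitarity.}
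The unitarity of a fixed channel is studied in \cite{WGHF15,CWLY23}, and its relation to the leading Kraus operator in \cite{CAE19}.
Using Choi purity to detect dissipation is proposed in \cite{Cai26}, which credits the connection to Ewin Tang.
No guarantee is proved for it there, and that work expects an analysis to go through Pauli twirling or something close to it.
The measurements we use are standard: the Bell-basis swap test \cite{GC13} and projection onto the symmetric subspace \cite{BBD97}.
The determinant bound in Lemma \ref{lem:short} goes back to \cite{WC08}.

\paragraph{Lower-bound techniques.}
Lemma \ref{lem:faulty} adapts the faulty-oracle argument of Regev and Schiff \cite{RS08}, which Temme \cite{Tem14} extended to continuous time.
Lemma \ref{lem:record} is a continuous-time form of Zhandry's recording technique \cite{Zha19}, which Tang and Wright \cite{TW25} applied to forward queries to random diagonal unitaries; see also \cite{ACCGL26} on forward-only evolution.
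Lemma \ref{lem:tol-lower} rests on the secular approximation \cite{Dav74}, quantified by integration by parts as in \cite{BFGY22}.

\subsection{Outlook}
\paragraph{Small gaps.}
We do not determine the tolerant query complexity at $r=c_k$, or its optimal dependence on $k$ and $r$.

\paragraph{Restricted access.}
All our procedures interfere the outputs of different queries.
The optimal query count for ancilla-free procedures is not addressed here.

\section{Preliminaries}
Let $d=2^n$ and $\calP_n=\{I,X,Y,Z\}^{\otimes n}$, and write $\tau(X)=\Tr(X)/d$.
The norms $\|\cdot\|_p$ of operators are unnormalized Schatten norms.

\subsection{Superoperators}
Let $\ket\Phi=d^{-1/2}\sum_z\ket z\ket z$ and $\Phi=\ket\Phi\bra\Phi$.
For an operator $X$, put
\[
\kett X:=(X\otimes I)\ket\Phi=(I\otimes X^T)\ket\Phi .
\]
The inner product of $\kett X$ and $\kett Y$ is $\tau(X^\dagger Y)$.
A superoperator $\calA$ has Choi operator $J(\calA):=(\calA\otimes\id)(\Phi)$ and Hilbert--Schmidt adjoint $\calA^\dagger$.
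Expanding in matrix units gives
\begin{equation}\label{eq:choi}
\Tr\big(J(\calA)^\dagger J(\calB)\big)=d^{-2}\Tr(\calA^\dagger\calB).
\end{equation}
Thus the normalized Frobenius norm $\|\calA\|_F:=(d^{-2}\Tr\calA^\dagger\calA)^{1/2}$ equals $\|J(\calA)\|_2$, and $d^{-2}\Tr\calA=\bra\Phi J(\calA)\ket\Phi$.
The diamond norm is $\|\calA\|_\diamond:=\max_{\|X\|_1=1}\|(\calA\otimes\id)(X)\|_1$.
It is submultiplicative and equals $1$ on channels.

\subsection{Lindbladian dynamics}
We write $\calL=-i[H,\cdot]+\calD$, where
\[
\calD(\rho)=\sum_aL_a\rho L_a^\dagger-\tfrac12\{K,\rho\},\qquad K:=\sum_aL_a^\dagger L_a,\qquad \Tr L_a=0 .
\]
Tracelessness is the convention of \cite{Cai26,BCS26}, and can always be arranged by changing $H$.
We call $\calD$ \emph{$k$-local} if it has such a representation in which each $L_a$ acts on at most $k$ qubits.
The supports are unknown and may overlap freely.
Define
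\[
\Gamma:=\tau(K),\qquad \mu:=\tau(K^2)^{1/2}\ge\Gamma,\qquad C:=\sum_a\kett{L_a}\braa{L_a}.
\]
Then $C\succeq0$, $\Tr C=\Gamma$ and $C\ket\Phi=0$.
The first identity below is equivalent to \cite[Eq.~(4)]{BCS26}.

\begin{lemma}\label{lem:norms}
Every Lindblad generator satisfies
\begin{gather}
\|\calD\|_F^2=\Tr C^2+\tfrac12(\Gamma^2+\mu^2),\qquad d^{-2}\Tr\calL=d^{-2}\Tr\calD=-\Gamma,\label{eq:frob}\\
\|J(\calD)\|_1\le2\mu,\qquad \|J(\calD^\dagger)\|_\infty\le\mu.\label{eq:choinorms}
\end{gather}
If $\calD$ is $k$-local, then also
\begin{equation}\label{eq:local}
\mu^2\le2^k\Gamma^2,\qquad \Gamma\le\|\calD\|_F\le c_k\Gamma,\qquad \|\calD\|_\diamond\le2^{k+1}\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
We have $J(\calD)=C-B$, where $B=\frac12(\kett K\bra\Phi+\ket\Phi\braa K)$.
The vector $\kett K$ has norm $\mu$ and overlap $\Gamma$ with $\ket\Phi$.
So the only possible nonzero eigenvalues of $B$ are $(\Gamma\pm\mu)/2$.
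Since $C\ket\Phi=0$, we have $\Tr(CB)=0$ and $\bra\Phi J(\calD)\ket\Phi=-\Gamma$.
The superoperator $[H,\cdot]$ has trace zero, and \eqref{eq:frob} follows.

Next, $\|J(\calD)\|_1\le\Tr C+\|B\|_1=\Gamma+\mu$.
Also $J(\calD^\dagger)=C'-B$, where $C'=\sum_a\kett{L_a^\dagger}\braa{L_a^\dagger}$ satisfies $0\preceq C'\preceq\Gamma I$.
The spectrum of $C'-B$ thus lies in $[-(\Gamma+\mu)/2,(\Gamma+\mu)/2]$.
This proves \eqref{eq:choinorms}.

A positive operator $X$ supported on $k$ qubits has $\|X\|_\infty\le2^k\tau(X)$.
Summing over the $L_a^\dagger L_a$ gives $\|K\|_\infty\le2^k\Gamma$, so $\mu^2\le\|K\|_\infty\Gamma\le2^k\Gamma^2$.
Inserting this and $0\le\Tr C^2\le\Gamma^2$ into \eqref{eq:frob} gives the bounds on $\|\calD\|_F$.
Finally, each of the two terms defining $\calD$ has diamond norm at most $\|K\|_\infty$.
\end{proof}

The upper bounds in \eqref{eq:local} are attained together.

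\begin{definition}[Pattern dissipators]\label{def:pattern}
Let $S$ be a list of $k$ distinct qubits, let $x\in\{0,1\}^k$ have bitwise complement $\bar x$, and let $\gamma>0$.
Then $\calD^\gamma_{S,x}$ is the dissipator whose only jump operator is $\sqrt{2^k\gamma}\,\ket{\bar x}\bra x_S$.
\end{definition}
Here $K=2^k\gamma\ket x\bra x_S$, so $\Gamma=\gamma$, $\mu^2=2^k\gamma^2$ and $\Tr C^2=\gamma^2$.
Using \eqref{eq:frob}, and the input $\ket x\bra x_S$ for the diamond norm, we get
\begin{equation}\label{eq:pattern}
\|\calD^\gamma_{S,x}\|_F=c_k\gamma,\qquad\|\calD^\gamma_{S,x}\|_\diamond=2^{k+1}\gamma .
\end{equation}

We will use the frame rotating with $H$.
Put $\calU_s(\rho):=e^{-isH}\rho e^{isH}$ and
\[
\calD_s:=\calU_{-s}\calD\,\calU_s,\qquad \calV_{s,u}:=\calU_{-s}\,\calE_{s-u}\,\calU_u\quad(s\ge u).
\]
The dissipator $\calD_s$ has traceless jump operators $e^{isH}L_ae^{-isH}$, so it has the same $\Gamma$ and $\mu$ as $\calD$.
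Each $\calV_{s,u}$ is a channel, $\calV_{s,s}=\id$, and
\begin{equation}\label{eq:prop}
\partial_s\calV_{s,u}=\calD_s\calV_{s,u},\qquad\partial_u\calV_{s,u}=-\calV_{s,u}\calD_u .
\end{equation}

\subsection{Bell sampling on both registers}
The Bell basis is $\{\kett P\}_{P\in\calP_n}$.
The \emph{parity} $\chi(P)\in\{\pm1\}$ is defined by $P^T=\chi(P)P$; it is $-1$ when $P$ has an odd number of $Y$ factors.
A \emph{parity round} for a channel $\calE$ prepares $\kett P$ for a uniformly random $P$, applies $\calE\otimes\calE$, and measures in the Bell basis to obtain $P'$.
We say that the round \emph{flips} if $\chi(P')\ne\chi(P)$.

\begin{lemma}\label{lem:parity}
A parity round flips with probability $\frac12(1-\Tr J(\calE)^2)$.
\end{lemma}
\begin{proof}
Let $\mathsf F=d^{-1}\sum_PP\otimes P$ be the swap of the two registers.
Since $\mathsf F\kett P=\kett{P^T}$, we also have $\mathsf F=\sum_P\chi(P)\kett P\braa P$.
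Hence
\[
\EE[\chi(P)\chi(P')]=d^{-2}\Tr\big[\mathsf F\,(\calE\otimes\calE)(\mathsf F)\big]
=d^{-3}\sum_P\Tr\big[\calE(P)^2\big]=\|\calE\|_F^2=\Tr J(\calE)^2 .\qedhere
\]
\end{proof}

\subsection{Adaptive procedures}\label{sec:model}
A procedure holds the system and a finite-dimensional quantum memory.
It alternates queries $\calE_t$ with arbitrary quantum operations that have finitely many classical outcomes.
Its choices, including the durations, may depend on earlier outcomes and on an arbitrary random seed.
It has \emph{cost $(Q,T)$} if every run makes at most $Q<\infty$ queries, with durations summing to at most $T$.

We may purify the initial state, refine the outcomes so that each has one Kraus operator, and pad with queries of duration zero.
For a fixed seed there are then finitely many transcripts $\ell$.
Each determines durations $t_1,\dots,t_Q$, Kraus operators $M_0,\dots,M_Q$ and a verdict.
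For a family $A(t)$ of system operators, set
\[
\psi_\ell(A):=M_QA(t_Q)M_{Q-1}\cdots M_1A(t_1)M_0\ket0 .
\]
The Dyson expansion of $e^{t\calL}$ in the completely positive map $\rho\mapsto\sum_aL_a\rho L_a^\dagger$ shows that $e^{-t(iH+K/2)}$ can be taken as one Kraus operator of $\calE_t$.
Discarding the others gives
\begin{equation}\label{eq:nojump}
\Pr[\text{accept}]\ \ge\ \EE_{\rm seed}\sum_{\ell\text{ accepting}}\|\psi_\ell(A)\|^2,\qquad A(t)=e^{-t(iH+K/2)},
\end{equation}
with equality when $\calD=0$.

\section{A Bell-sampling primitive for purity decay}
Let $\rho_t:=J(\calE_t)$ be the Choi state at time $t$, and let
\[
q(t):=\tfrac12\big(1-\Tr\rho_t^2\big)
\]
be the flip probability of a parity round.
We first bound $q(t)$ on the time scale of the dissipator, uniformly in $H$.

\begin{lemma}[Purity decay]\label{lem:short}
For every Lindblad generator and every $t\ge0$,
\[
\Gamma t-2\mu^2t^2\ \le\ q(t)\ \le\ \Gamma t .
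\]
\end{lemma}
\begin{proof}
Integrating the second equation of \eqref{eq:prop}, and substituting the result into the integrated first equation, gives
\begin{align}
\calV_{t,0}-\id&=\int_0^t\calV_{t,u}\calD_u\,du,\label{eq:first}\\
\calV_{t,0}-\id&=\int_0^t\calD_s\,ds+\int_0^t\!\!\int_0^s\calD_s\calV_{s,u}\calD_u\,du\,ds.\label{eq:second}
\end{align}
Let $E:=J(\calV_{t,0})-\Phi$.
Channels contract the trace norm, so \eqref{eq:first} and \eqref{eq:choinorms} give $\|E\|_1\le2\mu t$.
Since $E$ is Hermitian and traceless, $\Tr E^2\le\frac12\|E\|_1^2\le2\mu^2t^2$.

For the double integral in \eqref{eq:second}, H\"older's inequality and \eqref{eq:choinorms} give
\[
\big|\bra\Phi J(\calD_s\calV_{s,u}\calD_u)\ket\Phi\big|
=\Big|\Tr\Big[J(\calD_s^\dagger)\,(\calV_{s,u}\otimes\id)\big(J(\calD_u)\big)\Big]\Big|
\le\mu\cdot2\mu .
\]
Therefore $\bra\Phi E\ket\Phi\le-\Gamma t+\mu^2t^2$.
The state $\rho_t$ is unitarily equivalent to $\Phi+E$, so
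\[
\Tr\rho_t^2=1+2\bra\Phi E\ket\Phi+\Tr E^2\le1-2\Gamma t+4\mu^2t^2 .
\]
This is the lower bound on $q(t)$.

By \eqref{eq:choi}, $\Tr\rho_t^2$ is the mean of the $d^2$ squared singular values of $\calE_t$.
The arithmetic--geometric mean inequality and \eqref{eq:frob} then give
\[
\Tr\rho_t^2\ge|\det\calE_t|^{2/d^2}=e^{2t\Tr\calL/d^2}=e^{-2\Gamma t}\ge1-2\Gamma t .\qedhere
\]
\end{proof}

The lower bound is vacuous for very strong dissipation.
The next lemma lets us apply it at an earlier time, which the algorithm does not need to know.

\begin{lemma}\label{lem:monotone}
The largest eigenvalue $\|\rho_t\|_\infty$ is non-increasing in $t$.
\end{lemma}
\begin{proof}
Let $s\le t$, and let $A_i$ be Kraus operators of $\calE_{t-s}$.
Write $\calE_t=\calE_s\calE_{t-s}$ and move each $A_i$ to the second register:
\[
\rho_t=\sum_i(I\otimes A_i^T)\,\rho_s\,(I\otimes A_i^T)^\dagger
\ \preceq\ \|\rho_s\|_\infty\; I\otimes\overline{\textstyle\sum_iA_i^\dagger A_i}=\|\rho_s\|_\infty I .\qedhere
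\]
\end{proof}

\begin{corollary}\label{cor:decay}
Let $\calD$ be $k$-local with $\Gamma\ge\gamma>0$.
Let $0<\theta\le2^{-k-1}$, and put $t:=\theta/\gamma$ and $y:=\theta-2^{k+1}\theta^2\in[0,\frac1{16}]$.
Then
\[
\Tr\rho_t^j\le(1-y)^j+y^j\quad\text{for all integers }j\ge1 .
\]
In particular, $q(t)\ge y(1-y)$.
\end{corollary}
\begin{proof}
Let $s:=\theta/\Gamma\le t$.
Lemma \ref{lem:short} and $\mu^2\le2^k\Gamma^2$ give $q(s)\ge y$.
By Lemma \ref{lem:monotone},
\[
\|\rho_t\|_\infty\le\|\rho_s\|_\infty\le\sqrt{1-2q(s)}\le1-y .
\]
So the spectrum of $\rho_t$ is majorized by $(1-y,y,0,\dots,0)$, and the claim follows from the convexity of $\lambda\mapsto\lambda^j$.
\end{proof}

\section{Certification under an arbitrary Hamiltonian}
In this section $1\le k\le n$, $0<\delta\le1/3$ and $\gamma:=\epsilon/c_k$.
A procedure is \emph{correct} if it distinguishes $\calD=0$ from $\|\calD\|_F\ge\epsilon$, with error at most $\delta$, for every $H$ and every $k$-local $\calD$.
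By \eqref{eq:local}, every instance to be rejected has $\Gamma\ge\gamma$.
By \eqref{eq:pattern}, every $\calD^\gamma_{S,x}$ must be rejected.

\subsection{Lower bounds without a Hamiltonian}
\begin{lemma}\label{lem:faulty}
Fix $S$.
Suppose that a procedure of cost $(Q,T)$ accepts $\calL=0$, and rejects each $\calL=\calD^\gamma_{S,x}$, with probability at least $2/3$.
Then $Q\ge2^k/18$ and $T\ge1/(9\gamma)$.
\end{lemma}
\begin{proof}
Let $\Pi_x:=\ket x\bra x_S$.
For $\calL=\calD^\gamma_{S,x}$, the operator in \eqref{eq:nojump} is $A_x(t)=I-\beta(t)\Pi_x$, where
\[
\beta(t)=1-e^{-2^{k-1}\gamma t}\le\min\{1,2^{k-1}\gamma t\}.
\]
We run the procedure with $A=I$ and with $A=A_x$, and track the squared distance between the two vectors, summed over partial transcripts.
Operations between queries preserve this sum, because their Kraus operators satisfy $\sum M^\dagger M=I$.

Consider a partial transcript whose vectors just before a query are $\psi$ and $\psi+e$.
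After the query, their difference is
\[
e'=(I-\Pi_x)e+\big[(1-\beta)\Pi_xe-\beta\,\Pi_x\psi\big].
\]
The bracket is orthogonal to the first term and is a convex combination of $\Pi_xe$ and $-\Pi_x\psi$.
Hence $\|e'\|^2\le\|e\|^2+\beta\|\Pi_x\psi\|^2$.
For uniform $x$ the last term has mean $2^{-k}\beta\|\psi\|^2$, and $\|\psi\|^2$ is the probability of this partial transcript when $\calL=0$.
Summing over all queries,
\[
\EE_{x,\rm seed}\sum_\ell\|\psi_\ell(A_x)-\psi_\ell(I)\|^2
\le2^{-k}\,\EE_{\calL=0}\sum_{j=1}^Q\beta(t_j)\le\min\{2^{-k}Q,\ \gamma T/2\}.
\]
Now restrict the left side to accepting transcripts.
By \eqref{eq:nojump} and the triangle inequality, it is at least $(\sqrt{2/3}-\sqrt{1/3})^2>1/18$.
\end{proof}

\subsection{Lower bounds from random diagonal Hamiltonians}
To find the exact time and the dependence on $\delta$, we use the freedom to choose $H$.
In the next lemma, $w_z$ is the time that a computation path spends on the basis state $z$.

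\begin{lemma}\label{lem:record}
Let $\Omega$ be the set of nonnegative vectors $(w_z)_{z\in\{0,1\}^n}$ with at most $Q$ nonzero entries and $\sum_zw_z\le T$.
For every correct procedure of cost $(Q,T)$, there is a measure $\nu$ on $\Omega$ with $\nu(\Omega)\ge1-\delta$ such that, for all $S$ and $x$,
\begin{equation}\label{eq:record}
\int_\Omega\exp\Big(-2^k\gamma\sum_{z:\,z_S=x}w_z\Big)\,d\nu(w)\le\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $H=\omega\sum_zg_z\ket z\bra z$, where the $g_z$ are independent standard Gaussians, and let $K\succeq0$ be diagonal.
Fix the seed.
Expand every factor $A(t_j)=\sum_ze^{-t_j(i\omega g_z+K_{zz}/2)}\ket z\bra z$ in $\psi_\ell(A)$.
Grouping the paths $(z_1,\dots,z_Q)$ by the vector $w_z=\sum_{j:\,z_j=z}t_j$ gives a finite sum
\[
\psi_\ell(A)=\sum_{w\in\Omega}e^{-\sum_zw_z(i\omega g_z+K_{zz}/2)}\,v_{\ell,w},
\]
where the vectors $v_{\ell,w}$ do not depend on $H$ or $K$.
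In $\EE_g\|\psi_\ell(A)\|^2$, the cross term of $w\ne w'$ carries the factor $e^{-\omega^2\|w-w'\|_2^2/2}$, which vanishes as $\omega\to\infty$.

Give $w$ the mass $\sum_{\ell\text{ accepting}}\|v_{\ell,w}\|^2$, and let $\nu$ be the average of this measure over the seed.
Since $\sum_\ell\|\psi_\ell(A)\|^2\le1$, bounded convergence gives
\[
\lim_{\omega\to\infty}\EE_{g,\rm seed}\sum_{\ell\text{ accepting}}\|\psi_\ell(A)\|^2=\int_\Omega e^{-\sum_zw_zK_{zz}}\,d\nu(w).
\]
For $\calD=0$, the equality case of \eqref{eq:nojump} shows that the left side is at least $1-\delta$.
For $\calD=\calD^\gamma_{S,x}$, inequality \eqref{eq:nojump} shows that it is at most $\delta$.
\end{proof}

For the query bound, we show that a short list of strings has a good chance of missing a random pattern.

\begin{lemma}\label{lem:cover}
Let $k\ge2$, and let $Z\subseteq\{0,1\}^n$ have at most $Q$ elements.
Choose $i_1,\dots,i_k\in[n]$ and $x_1,\dots,x_k\in\{0,1\}$ independently and uniformly.
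With probability at least $2^{-4Q/2^k}$, no $z\in Z$ satisfies $z_{i_j}=x_j$ for all $j$.
\end{lemma}
\begin{proof}
Let $Z'$ be the set of $z\in Z$ that meet the first $k-2$ conditions, so $\EE|Z'|\le4Q/2^k$.
For $j\in\{k-1,k\}$, let $Z_j:=\{z\in Z':z_{i_j}=x_j\}$.
Given $Z'$, the sets $Z_{k-1}$ and $Z'\setminus Z_k$ are independent and identically distributed, because $x_k$ is uniform.
They take at most $2^{|Z'|}$ values, so they coincide with probability at least $2^{-|Z'|}$.
In that event $Z_{k-1}\cap Z_k=\emptyset$.
Jensen's inequality gives $\EE\,2^{-|Z'|}\ge2^{-4Q/2^k}$.
\end{proof}

\begin{corollary}\label{cor:lower}
Every correct procedure has $T\ge\gamma^{-1}\ln\frac{1-\delta}\delta$.
If $n\ge k^2/\delta$, it also has $Q\ge2^{k-2}\log_2\frac1{2\delta}$.
\end{corollary}
\begin{proof}
Fix $S$ and average \eqref{eq:record} over $x$.
The exponent has mean $-\gamma\sum_zw_z\ge-\gamma T$.
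Jensen's inequality gives $(1-\delta)e^{-\gamma T}\le\delta$, which is the time bound.

For the query bound, first let $k\ge2$, and draw $S=(i_1,\dots,i_k)$ and $x$ as in Lemma \ref{lem:cover}.
An index repeats with probability at most $k^2/(2n)\le\delta/2$.
When none repeats, \eqref{eq:record} applies, and its integrand equals $1$ if no $z$ in the support of $w$ has $z_S=x$.
Averaging and applying Lemma \ref{lem:cover} to that support gives
\[
\nu(\Omega)\big(2^{-4Q/2^k}-\delta/2\big)\le\delta .
\]
Since $\nu(\Omega)\ge2/3$, it follows that $2^{-4Q/2^k}\le2\delta$.

For $k=1$, take $H=0$ and $\calD(\rho)=g(Z_1\rho Z_1-\rho)$ with $g$ large.
Each query acts as the identity with probability at least $1/2$, whatever its duration.
Hence $2^{-Q}(1-\delta)\le\delta$, which implies the claim.
\end{proof}

\subsection{Attaining the optimal time}
\begin{lemma}\label{lem:sym}
For every $T>\gamma^{-1}\ln\frac{1-\delta}\delta$, there is a correct procedure with total time $T$.
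Its number of queries depends only on $k$, $\delta$ and $\gamma T$.
\end{lemma}
\begin{proof}
Prepare $N$ copies of $\rho_t$ with $t=T/N$, and measure the projector onto their symmetric subspace.
If $\calD=0$, then $\rho_t$ is pure and the projection always succeeds.

Suppose $\Gamma\ge\gamma$.
Take $N$ large enough that Corollary \ref{cor:decay} applies with $\theta=\gamma T/N$.
The projection succeeds with probability
\[
\frac1{N!}\sum_{\pi\in S_N}\ \prod_{\text{cycles }c\text{ of }\pi}\Tr\rho_t^{|c|}.
\]
By Corollary \ref{cor:decay}, this is at most its value for the qubit state $\operatorname{diag}(1-y,y)$, namely
\[
\sum_{j=0}^N(1-y)^{N-j}y^j\le\frac{e^{-Ny}}{1-2y}.
\]
As $N\to\infty$, the right side tends to $e^{-\gamma T}<\delta/(1-\delta)$.
Fix $N$ for which it is at most $\delta/(1-\delta)$.
Reject if the projection fails, and accept with probability $1-\delta$ if it succeeds.
Both error probabilities are then at most $\delta$.
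\end{proof}

\subsection{Detection algorithm}
Parity rounds lose only a constant factor in time, and they attain the optimal order of queries.

\medskip\noindent
\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\textbf{Algorithm description.}\\[2pt]
\textit{Inputs:} access to $\calE_t=e^{t\calL}$, and parameters $k$, $\epsilon$, $\delta$.\\
\textit{Promise:} the dissipator of $\calL$ is $k$-local.
\begin{enumerate}[itemsep=1pt]
\item Set $t:=c_k/(2^{k+2}\epsilon)$ and $R:=\lceil9\cdot2^k\ln(1/\delta)\rceil$.
\item Do the following $R$ times.
\begin{enumerate}[itemsep=0pt]
\item Draw $P\in\calP_n$ uniformly and prepare $\kett P$ on two $n$-qubit registers.
\item Apply $\calE_t$ to each register.
\item Measure in the Bell basis, obtaining $P'$. If $\chi(P')\ne\chi(P)$, stop and \textsf{REJECT}.
\end{enumerate}
\item \textsf{ACCEPT}.
\end{enumerate}
\end{minipage}}
\medskip

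With a single device, step 2(b) consists of two queries and swaps of the registers.
Each round uses $O(n)$ Clifford gates.

\begin{theorem}[Optimal certification of dissipation]\label{thm:main}
Let $1\le k\le n$, $\epsilon>0$ and $0<\delta\le1/3$.
Consider distinguishing $\calD=0$ from $\|\calD\|_F\ge\epsilon$, with error at most $\delta$, for $n$-qubit Lindbladians with arbitrary $H$ and $k$-local $\calD$, in the model of Section \ref{sec:model}.
\begin{enumerate}[label=(\roman*)]
\item The algorithm above solves this task and always accepts when $\calD=0$. It has
\[
Q\le20\cdot2^k\ln(1/\delta),\qquad T\le5c_k\ln(1/\delta)/\epsilon .
\]
\item The infimum of $T$ over all procedures solving the task is $\dfrac{c_k}\epsilon\ln\dfrac{1-\delta}\delta$.
\item If $n\ge k^2/\delta$, every procedure solving the task has $Q\ge2^{k-2}\log_2\frac1{2\delta}$.
\item For every $n\ge k$, the bounds $Q\ge2^k/18$ and $T\ge c_k/(9\epsilon)$ hold even under the promise that $H=0$, that there is at most one jump operator, and that $\|\calL\|_\diamond\le2^{k+1}\epsilon/c_k$.
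\end{enumerate}
\end{theorem}
\begin{proof}
If $\calD=0$, then $\rho_t$ is pure, and by Lemma \ref{lem:parity} no round flips.
If $\|\calD\|_F\ge\epsilon$, then $\Gamma\ge\gamma$.
The algorithm uses $t=\theta/\gamma$ with $\theta=2^{-k-2}$, so Corollary \ref{cor:decay} applies with $y=2^{-k-3}$.
Each round therefore flips with probability
\[
q(t)\ge\frac{15}{16}\cdot2^{-k-3}\ge\frac1{9\cdot2^k},
\]
and the algorithm accepts with probability at most $e^{-Rq(t)}\le\delta$.
Since $2^k\ln(1/\delta)\ge1$, we have $R\le10\cdot2^k\ln(1/\delta)$.
Together with $Q=2R$ and $T=2Rt$, this proves (i).

Parts (ii) and (iii) follow from Corollary \ref{cor:lower} and Lemma \ref{lem:sym}.
Part (iv) follows from Lemma \ref{lem:faulty} and \eqref{eq:pattern}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:diamond}]
The upper bounds used only that every instance to be rejected has $\Gamma\ge\gamma$.
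The lower bounds used only that $\calD^\gamma_{S,x}$ and sufficiently strong dephasing must be rejected.
By \eqref{eq:local} and \eqref{eq:pattern}, both facts hold for the diamond norm with $\gamma=\epsilon/2^{k+1}$.
\end{proof}

\section{Tolerant certification}
A \emph{tolerant tester} accepts $k$-local instances with $\|\calD\|_F\le\epsilon_1$ and rejects those with $\|\calD\|_F\ge\epsilon_2$, in each case with probability at least $2/3$.

\subsection{Hiding the location of the noise}
\begin{lemma}\label{lem:tol-lower}
Let $1<r=\epsilon_2/\epsilon_1<c_k$.
There are $a,b,n_0>0$, depending only on $k$ and $r$, with the following property.
If $n\ge n_0$ and $L\ge b\epsilon_2$, then every tolerant tester for generators with $\|\calL\|_\diamond\le L$ makes at least $aL/\epsilon_2$ queries, whatever its total time.
\end{lemma}
\begin{proof}
Rescale time so that $\epsilon_2=c_k$ and $\epsilon_1=c_k/r>1$.
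Implied constants in this proof depend only on $k$ and $r$.

\paragraph{The two dissipators.}
Take $m$ disjoint blocks $S_1,\dots,S_m$ of $k$ qubits each, and put $n_0=mk$.
Idle qubits change neither the Frobenius nor the diamond norm, so we may assume $n=n_0$.
Let $\calA_j:=\calD^1_{S_j,1^k}$, and let $\calN$ have the jump operators $\ket0\bra1_i$ for $i\in[n]$.
Define
\[
\calD^{(1)}:=\frac1m\sum_{j=1}^m\calA_j+\zeta\calN,\qquad\calD^{(2)}:=\calA_1+\zeta\calN .
\]
Adding jump operators cannot decrease any term in the first identity of \eqref{eq:frob}, so $\|\calD^{(2)}\|_F\ge c_k=\epsilon_2$.
For $i\ne j$, the normalized trace of $\calA_i^\dagger\calA_j$ factorizes over the blocks and equals $(-1)^2=1$.
Thus
\[
\Big\|\frac1m\sum_j\calA_j\Big\|_F^2=1+\frac{c_k^2-1}m .
\]
Choose $m$ large, and then $\zeta>0$ small, so that $\|\calD^{(1)}\|_F\le\epsilon_1$.

\paragraph{The Hamiltonian.}
Let $W$ shift the blocks cyclically.
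Since $W^m=I$, we can write $W=e^{-2\pi iH_0/m}$, where $H_0$ is a Hermitian function of $W$ with spectrum in $\{0,\dots,m-1\}$.
Set $H=\omega H_0$ with $\omega=L/(4m)$.
Both generators $\calL^{(j)}=-i[H,\cdot]+\calD^{(j)}$ have diamond norm at most $L/2+O(1)$, which is at most $L$ if $b$ is large.
Write $\calE^{(j)}_t=e^{t\calL^{(j)}}$ and $f(t):=\|\calE^{(2)}_t-\calE^{(1)}_t\|_\diamond$.

\paragraph{Short queries.}
The group $\calU_s$ is periodic with period $p=2\pi/\omega$, and conjugation by $\calU_{p/m}$ permutes the $\calA_j$ cyclically.
So $\int_0^p\calU_{-s}\calA_j\calU_s\,ds$ does not depend on $j$.
Consequently $\calX_s:=\calD^{(2)}_s-\calD^{(1)}_s$ has mean zero over a period, and $\calY_s:=\int_0^s\calX_u\,du$ satisfies $\|\calY_s\|_\diamond=O(p)=O(1/L)$ for all $s$.
By \eqref{eq:prop} and integration by parts,
\begin{align*}
\calV^{(2)}_{t,0}-\calV^{(1)}_{t,0}
&=\int_0^t\calV^{(1)}_{t,s}\calX_s\calV^{(2)}_{s,0}\,ds\\
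&=\calY_t\calV^{(2)}_{t,0}+\int_0^t\calV^{(1)}_{t,s}\big(\calD^{(1)}_s\calY_s-\calY_s\calD^{(2)}_s\big)\calV^{(2)}_{s,0}\,ds .
\end{align*}
Hence $f(t)=O((1+t)/L)$.

\paragraph{Long queries.}
The Hamming weight $\mathsf N=\sum_i\ket1\bra1_i$ commutes with $W$, and hence with $H$.
Every jump operator $L_a$ lowers the weight by some $j_a\ge1$, and so contributes $-j_aL_a^\dagger L_a$ to the adjoint generator applied to $\mathsf N$.
Keeping only the jumps of $\zeta\calN$, we get $\calL^{(j)\dagger}(\mathsf N)\preceq-\zeta\mathsf N$.
At time $t_0:=\zeta^{-1}\ln(36n)$, every input is therefore found in $\ket{0^n}$ except with probability at most $1/36$.

Let $\calR(X):=\Tr(X)\ket{0^n}\bra{0^n}$.
The gentle measurement lemma gives $\|\calE^{(2)}_{t_0}-\calR\|_\diamond\le2\sqrt{1/36}+1/36\le1/2$.
Since $\calR$ annihilates the difference of two channels,
\[
\calE^{(2)}_{t+t_0}-\calE^{(1)}_{t+t_0}
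=\big(\calE^{(2)}_{t_0}-\calR\big)\big(\calE^{(2)}_t-\calE^{(1)}_t\big)+\big(\calE^{(2)}_{t_0}-\calE^{(1)}_{t_0}\big)\calE^{(1)}_t .
\]
Thus $f(t+t_0)\le\frac12f(t)+f(t_0)$, and by induction $\sup_tf(t)\le2\max_{t\le t_0}f(t)=O(1/L)$.

Replacing the queries one at a time shows that the acceptance probabilities on $\calL^{(1)}$ and $\calL^{(2)}$ differ by at most $Q\sup_tf(t)$.
They must differ by at least $1/3$, so $Q=\Omega(L)$.
\end{proof}

\subsection{Preparing jump states with longer queries}
For $\Gamma>0$, the \emph{jump state} of \cite{BCS26} is $\sigma:=C/\Gamma$.
We use the following result about it.

\begin{lemma}[{\cite[Eq.~(4) and Theorem 1.2]{BCS26}}]\label{lem:bcs}
There is a function $h\ge0$ of the jump state such that $\|\calD\|_F=\Gamma\sqrt{1+h(\sigma)}$.
If $\calD\ne0$ is $k$-local and $0<\eta'\le1/16$, then $h(\sigma)$ can be estimated to additive error $\eta'$, with probability at least $2/3$, from $O_k(\eta'^{-2})$ copies of $\sigma$.
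\end{lemma}

In \cite{BCS26}, $\sigma$ is prepared by projecting one copy of $\rho_t$ away from $\ket\Phi$.
The signal $\Gamma t$ then competes with a Hamiltonian background that can be of order $L^2t^2$.
We remove this background with a second copy.
A \emph{trial} prepares $\rho_t\otimes\rho_t$, measures whether the two copies are antisymmetric under exchange, and then measures $\{\Phi,I-\Phi\}$ on the second copy.
It \emph{succeeds} if the outcomes are ``antisymmetric'' and $\Phi$, and it then outputs the first copy.

\begin{lemma}\label{lem:herald}
Let $\calD$ be $k$-local and $\|\calL\|_\diamond\le L$.
Let $0<\xi<1$ and $t=\xi/(50\cdot4^kL)$.
The success probability $p$ of a trial satisfies $|p-\Gamma t/2|\le\xi\,\Gamma t/2$.
If $\Gamma>0$, the output $\tilde\sigma$ of a successful trial satisfies $\|\tilde\sigma-\sigma\|_1\le2\xi$.
\end{lemma}
\begin{proof}
Define the bilinear map
\[
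\mathsf b(X,Y):=\tfrac12\big(\bra\Phi Y\ket\Phi\,X-X\Phi Y\big),\qquad\text{so that}\quad\|\mathsf b(X,Y)\|_1\le\|X\|_1\|Y\|_1 .
\]
Let $\mathsf S$ exchange the two copies.
It commutes with $\rho_t\otimes\rho_t$, so the antisymmetric outcome leaves $\frac12(I-\mathsf S)(\rho_t\otimes\rho_t)$.
Projecting the second copy onto $\ket\Phi$ gives the unnormalized output $\mathsf b(\rho_t,\rho_t)$.
Direct calculation shows that $\mathsf b(\phi,\phi)=0$ for every pure state $\phi$, and that
\begin{equation}\label{eq:linear}
\mathsf b(\Phi,J(\calD))+\mathsf b(J(\calD),\Phi)=\tfrac12(I-\Phi)J(\calD)(I-\Phi)=\tfrac12C .
\end{equation}

Put $G:=\|\calD\|_\diamond$ and $\Lambda:=L+G$.
Both $\calL$ and $[H,\cdot]$ have diamond norm at most $\Lambda$, so $\calE_s$ and $\calU_s$ are within $\Lambda s$ of the identity.
Write $\rho_t=\phi+E$, where $\phi=J(\calU_t)$ is pure and $E=\int_0^tJ(\calE_{t-u}\calD\,\calU_u)\,du$.
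Then
\[
\|\phi-\Phi\|_1\le\Lambda t,\qquad\|E\|_1\le Gt,\qquad\|E-tJ(\calD)\|_1\le G\Lambda t^2 .
\]
Now $\mathsf b(\rho_t,\rho_t)=\mathsf b(\phi,E)+\mathsf b(E,\phi)+\mathsf b(E,E)$.
Comparing with \eqref{eq:linear},
\[
\big\|\mathsf b(\rho_t,\rho_t)-\tfrac t2C\big\|_1\le2G\Lambda t^2+2G\Lambda t^2+G^2t^2\le5G\Lambda t^2 .
\]
We have $G\le2^{k+1}\Gamma$ and $\Gamma=|\bra\Phi J(\calL)\ket\Phi|\le L$.
So the error is at most $25\cdot4^kL\Gamma t^2=\xi\,\Gamma t/2$.
Taking traces gives the first claim, and normalizing gives the second.
\end{proof}

\subsection{Tolerant testing algorithms}
\begin{theorem}[Query threshold for tolerant certification]\label{thm:tolerant}
Let $0\le\epsilon_1<\epsilon_2$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\alpha:=1-c_k\epsilon_1/\epsilon_2>0$.
There is a tolerant tester with error at most $\delta\le1/3$, valid for every $H$, with
\[
Q=O\big(2^k\alpha^{-3}\log(1/\delta)\big),\qquad T=O\big(2^{k/2}\alpha^{-2}\log(1/\delta)/\epsilon_2\big).
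\]
\item Let $\eta:=1-\epsilon_1/\epsilon_2$ and $L\ge\epsilon_2$.
Under the promise $\|\calL\|_\diamond\le L$, there is a tolerant tester with
\[
Q=O_k\big(\eta^{-4}L/\epsilon_2\big),\qquad T=O_k\big(\epsilon_2/(\epsilon_2-\epsilon_1)^2\big).
\]
\item If $r=\epsilon_2/\epsilon_1<c_k$, every tolerant tester under that promise has $Q=\Omega_{k,r}(L/\epsilon_2)$, once $n$ and $L/\epsilon_2$ exceed constants depending on $k$ and $r$.
\end{enumerate}
\end{theorem}
The time in (ii) is the optimal one found in \cite{BCS26}.
\begin{proof}
For (i), set $\gamma=\epsilon_2/c_k$, $\theta=\alpha/(6\cdot2^k)$ and $t=\theta/\gamma$.
If $\|\calD\|_F\le\epsilon_1$, then Lemma \ref{lem:short} and \eqref{eq:local} give $q(t)\le\epsilon_1t=(1-\alpha)\theta$.
If $\|\calD\|_F\ge\epsilon_2$, then Corollary \ref{cor:decay} gives
\[
q(t)\ge\theta-(2^{k+1}+1)\theta^2\ge(1-\alpha/2)\theta .
\]
Run $R$ parity rounds, and reject if more than $(1-3\alpha/4)\theta R$ of them flip.
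By Bernstein's inequality the error is $e^{-\Omega(\alpha^2\theta R)}$.
Taking $R=O(\log(1/\delta)/(\alpha^2\theta))$ gives the stated cost.

For (ii), choose $M=O_k(\eta^{-2})$ with $M\ge10^5\eta^{-2}$, such that $M$ copies of $\sigma$ suffice to estimate $h(\sigma)$ within $\eta/16$ with probability $0.9$.
This is possible by Lemma \ref{lem:bcs} and taking a median.
Run the trials of Lemma \ref{lem:herald} with $\xi=1/(100M)$ until $M$ of them succeed.
Accept if this has not happened after $R:=\lceil3c_kM/(\epsilon_2t)\rceil$ trials.
Otherwise let $N$ be the number of trials used, and let $\hat h$ be the estimate obtained from the $M$ outputs, replaced by $0$ if negative.
Accept exactly when
\[
\hat D:=\frac{2M}{Nt}\sqrt{1+\hat h}\ <\ \frac{\epsilon_1+\epsilon_2}2 .
\]

If $\Gamma=0$, no trial succeeds and the tester accepts.
Suppose $\Gamma>0$, and first ignore the cutoff $R$.
Then $N$ has mean $M/p$ and variance at most $M/p^2$.
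By Chebyshev's inequality, $|Np/M-1|\le\eta/100$ with probability at least $0.9$.
The outputs are within trace distance $M\xi=0.01$ of $\sigma^{\otimes M}$, so $|\hat h-h(\sigma)|\le\eta/16$ with probability at least $0.89$.
Both events hold with probability greater than $2/3$.
When they do, $\xi\le\eta/100$ and $h\ge0$ imply that $\hat D$ is within a factor $1\pm\eta/4$ of $\|\calD\|_F$, so the verdict is right.

The cutoff can only cause acceptance, which is harmless when $\|\calD\|_F\le\epsilon_1$.
When $\|\calD\|_F\ge\epsilon_2$, we have $p\ge0.99\,\epsilon_2t/(2c_k)$.
On the events above, $N\le1.01M/p\le R$, so the cutoff does not intervene.
The cost is $Q=2R=O_k(M^2L/\epsilon_2)$ and $T=2Rt=O_k(M/\epsilon_2)$, as claimed.

Part (iii) is Lemma \ref{lem:tol-lower}.
\end{proof}

\end{document}
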